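# Asymptotic Limits of Discrete-Valued Vector Reconstruction via Joint Convex Optimization over Independent Vectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Box-constrained sum of absolute values (Box-SOAV) optimization leaves a constant gap to the matched filter bound (MFB) at high signal-to-noise ratio. We study how much of this gap convex optimization can remove when $T$ independent discrete-valued vectors share one i.i.d. Gaussian measurement matrix. Our receivers minimize a weighted squared residual plus a matrix-independent, row-separable, strongly convex regularizer, and then quantize each row. We take the large system limit with measurement ratio $\Delta$, and normalize the high-SNR exponent of the symbol error rate (SER) so that the MFB has exponent $\Delta$. For $T=1$, Box-SOAV has the best exponent above its recovery threshold. For $\Delta\ge1$ and every finite alphabet and distribution, we prove that the best joint receiver loses $(1+o(1))/T$ relative to the MFB. For $\Delta<1$, the loss is bounded away from zero uniformly in $T$. Joint optimization can also pass the single-vector threshold $1-1/L$ for $L\ge5$ equiprobable symbols. Any positive target SER is attainable whenever $\Delta>1-1/(2e)\approx0.816$, provided that the alphabet is geometric with a sufficiently large ratio and the noise is sufficiently small.**

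***Index Terms*—Discrete-valued vector reconstruction, convex optimization, matched filter bound, error exponent, multiple measurement vectors**

## I. Introduction

Signal detection in multiple-input multiple-output (MIMO) systems requires the reconstruction of a discrete-valued vector from noisy linear measurements. Convex approaches include box relaxation [2], sparsity-based recovery [3], and sum of absolute values (SOAV) optimization [4]. Hayakawa and Hayashi [1] combined the box constraint with SOAV, derived the asymptotic symbol error rate (SER), and optimized both the regularization weights and the quantizer. Their optimized receiver still has a gap to the matched filter bound (MFB) [1, Fig. 9].

This gap is well understood for a single vector. With $L$ equiprobable, equally spaced symbols and measurement ratio $\Delta>1-1/L$, box relaxation loses $10\log_{10}\{\Delta/(\Delta-1+1/L)\}$ dB at high signal-to-noise ratio (SNR) [5]. The recovery threshold of SOAV for nonuniform distributions was studied in [6]. Celentano and Montanari [7] proved error lower bounds for a broad class of convex regularizers under Gaussian measurements, and related barriers hold for right-rotationally invariant matrices [8]. Message passing with a nonconvex denoiser can do better [7], [9]. The gap may therefore appear to be the price of convexity.

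In a block fading channel, however, $T$ vectors pass through the same matrix. If the vectors and their noises are independent, the Bayes-optimal detector gains nothing by processing them together. We show that a convex receiver does gain, and we bound the gain from both sides. For the class of receivers defined in Section II-B, our contributions are the following.

- For $\Delta\ge1$, the optimal loss in the SER exponent is $(1+o(1))/T$. The leading constant is the same for every alphabet and distribution.
- For $\Delta<1$, no number of jointly processed vectors closes the gap to the MFB.
- For widely spaced geometric alphabets and small noise, joint receivers can attain a small SER at ratios where every single-vector receiver has an error floor.

Several ingredients have precedents. Our asymptotic characterization follows the approximate message passing (AMP) method of [13], [14]; matrix-valued analyses appear in [15]–[17]. We claim no novelty for that characterization or for the single-vector baseline. The constructions draw on multistage detection [10] and on linear combination of measurement vectors, which [11] uses for vectors with a common support. Triangular maps arise as limits of anisotropic convex gradients in optimal transport [12], and Lemma IV.1 adapts that idea to proximity operators. To our knowledge, Theorems III.1–III.3 are new.

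Section II defines the problem, and Section III states the results. Sections IV and V give the constructions and the lower bounds, respectively. Section VI concludes the paper.

We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $\bar\Phi$ for the standard Gaussian tail probability. Rows of matrices are treated as column vectors. The function $\mathrm{clip}(\cdot,a,b)$ is the projection onto $[a,b]$.

## II. Preliminaries

### A. Reconstruction of Several Discrete-Valued Vectors

Let $\mathcal R=\{r_1<\dots<r_L\}$, $L\ge2$, have probabilities $p_1,\dots,p_L>0$. Put
$$d=\min_\ell(r_{\ell+1}-r_\ell),\qquad D=r_L-r_1,\qquad p_{\min}=\min_\ell p_\ell .$$
We observe
$$Y=AX+V\in\mathbb R^{M\times T}.\tag{1}$$
The entries of $X\in\mathcal R^{N\times T}$ are i.i.d. with this distribution. Those of $A$ and $V$ are i.i.d. $\mathcal N(0,1/N)$ and $\mathcal N(0,\sigma^2)$, respectively, with $\sigma>0$. The three matrices are independent. We always first let $N\to\infty$ with $M/N\to\Delta\in(0,\infty)$, keeping $T$ and $\sigma$ fixed.

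### B. Convex Receivers

A *convex receiver* is a triple $(W,f,\mathcal Q)$. Here $W$ is a positive definite $T\times T$ matrix. The function $f:\mathbb R^T\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous, and strongly convex, with an arbitrarily small modulus. The receiver computes
$$\hat S=\arg\min_{S\in\mathbb R^{N\times T}}\Big\{\tfrac12\operatorname{tr}\big[(Y-AS)W(Y-AS)^\top\big]+\sum_{n=1}^Nf(s_n)\Big\},\tag{2}$$
where $s_n$ is the $n$th row of $S$.

Let $g_n\in\partial f(\hat s_n)$ be the $n$th row of $A^\top(Y-A\hat S)W$. The decision on the $n$th row of $X$ is $\mathcal Q(\hat s_n,g_n)\in\mathcal R^T$. We require the map $u\mapsto\mathcal Q(\mathrm{prox}_f(u),u-\mathrm{prox}_f(u))$ to be continuous almost everywhere. Our lower bounds allow the use of $g_n$, whereas our constructions use only $\hat s_n$.

The triple may depend on the alphabet, its distribution, $\Delta$, $\sigma$, and $T$, but not on $N$, $A$, or $Y$. Box-SOAV with an arbitrarily small ridge term is the case $T=1$ in which $f$ is that ridge term plus $\sum_\ell q_\ell|s-r_\ell|$, restricted to $[r_1,r_L]$.

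The SER is the fraction of incorrect decisions among the $NT$ symbols. Its limit exists by Proposition III.1 below. Let $\mathrm{SER}^*_T(\sigma)$ be the infimum of this limit over all convex receivers.

The MFB is the minimum error probability of a scalar Gaussian channel with noise variance $\sigma^2/\Delta$. It equals $\exp\{-(\Delta+o(1))d^2/(8\sigma^2)\}$ as $\sigma\to0$. We therefore define the *loss*
$$\Lambda_T=\Delta-\liminf_{\sigma\to0}\frac{8\sigma^2}{d^2}\log\frac1{\mathrm{SER}_T^*(\sigma)}.\tag{3}$$
It corresponds to an SNR gap of $10\log_{10}\{\Delta/(\Delta-\Lambda_T)\}$ dB. All our bounds also hold with $\limsup$ in (3).

### C. State Evolution

Let $x\in\mathcal R^T$ be distributed as a row of $X$, and let $\xi\sim\mathcal N(0,\Sigma)$ be independent of $x$. For a Lipschitz map $\eta:\mathbb R^T\to\mathbb R^T$, put
$$e=\eta(x+\xi)-x,\qquad J=\mathrm E[\nabla\eta(x+\xi)]=\mathrm E[e\xi^\top]\Sigma^{-1},$$
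where the last equality is Stein's identity. Consider the equation
$$\Delta\Sigma=\sigma^2I+\mathrm E[ee^\top].\tag{4}$$
We use the following special case of matrix-valued state evolution.

**Theorem II.1** ([18], [19]). Suppose that (4) holds. Let $U^0-X$ have i.i.d. $\mathcal N(0,\Sigma)$ rows, independent of $(A,X,V)$, and let $Z^{-1}=0$. Applying $\eta$ row by row, define
$$S^k=\eta(U^k),\quad Z^k=Y-AS^k+\tfrac1\Delta Z^{k-1}J^\top,\quad U^{k+1}=S^k+\tfrac1\Delta A^\top Z^k.\tag{5}$$
For fixed $k$, the empirical distribution of the rows of $(X,U^0,\dots,U^k)$ converges in probability, in the quadratic Wasserstein distance, to the law of $(x,x+\xi^0,\dots,x+\xi^k)$. The vectors $\xi^j\sim\mathcal N(0,\Sigma)$ are jointly Gaussian and independent of $x$. The vector $\xi^0$ is independent of the others, and
$$\Delta\,\mathrm E[\xi^{i+1}(\xi^{j+1})^\top]=\sigma^2I+\mathrm E[e^i(e^j)^\top],\qquad e^j=\eta(x+\xi^j)-x .$$

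## III. Main Results

### A. Decoupled System

For $B\succ0$, define
$$\eta(u)=\arg\min_s\big\{f(s)+\tfrac12(s-u)^\top B(s-u)\big\}.\tag{6}$$
The matrix $B$ is tied to the weight $W$ by
$$(\Delta I-J)B^{-1}=W^{-1}.\tag{7}$$

**Proposition III.1.** For every convex receiver, (4) and (7) have a positive definite solution $(B,\Sigma)$. For any such solution, the SER converges in probability to
$$\frac1T\sum_{t=1}^T\Pr\Big(\mathcal Q_t\big(\eta(u),B(u-\eta(u))\big)\ne x_t\Big),\qquad u=x+\xi.\tag{8}$$

*Proof:* See Appendix A. ∎

### B. Optimality of Box-SOAV for One Vector

For $z\sim\mathcal N(0,1)$, define
$$\Delta^*=\min_{Q_2\le\dots\le Q_L}\sum_{\ell=1}^Lp_\ell\,\mathrm E\big[\operatorname{dist}^2(z,[Q_\ell,Q_{\ell+1}])\big],\tag{9}$$
where $Q_1=-\infty$ and $Q_{L+1}=\infty$. We have $0<\Delta^*<1$. For equiprobable symbols, the objective is $\sum_{\ell=2}^L(1+Q_\ell^2)/L$, so $\Delta^*=1-1/L$.

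**Proposition III.2.**

1. If $\Delta>\Delta^*$, then $\Lambda_1=\Delta^*$. Box-SOAV with suitable weights and a vanishing ridge term attains this loss.
2. If $\Delta<\Delta^*$, then $\mathrm{SER}_1^*(\sigma)$ is at least a positive constant that depends only on $\Delta$ and $p_1,\dots,p_L$.

*Proof:* See Appendix B. ∎

Thus a different regularizer or quantizer cannot improve the exponent of [1] within this class when $T=1$.

### C. Gap to the MFB for Several Vectors

Define
$$c_T=1-\tfrac12\big((p_1)^T+(p_L)^T\big)<1,\qquad T_0=16\lceil\log_2(4D/d)\rceil .$$

**Theorem III.1** (Achievability).

1. If $\Delta\ge(1+1/T)c_T$, then $\Lambda_T\le c_T/T$.
2. If $\Delta>c_T$ and $T>T_0$, then $\Lambda_T\le c_T/(T-T_0)$.

*Proof:* See Section IV-B. ∎

**Theorem III.2** (Lower bounds).

1. For every $\Delta$ and $T$,
$$\Lambda_T\ge\min\Big\{\Delta,\ \frac1{T+3T^{1/3}/p_{\min}}\Big\}.$$
2. Let $\Delta<1$ and $\kappa_0=\min\{\Delta/4,\ p_{\min}(1-\Delta)^{5/2}/24\}$. For every $T$ and every $\sigma^2\le\Delta d^2/2$,
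$$\mathrm{SER}^*_T(\sigma)\ge2p_{\min}\,\bar\Phi\Big(\frac{d\sqrt{\Delta-\kappa_0}}{2\sigma}\Big).$$

*Proof:* See Section V. ∎

**Corollary III.1.** Fix any alphabet and distribution. If $\Delta\ge1$, then
$$\lim_{T\to\infty}T\Lambda_T=1 .$$
If $\Delta<1$, then $\inf_T\Lambda_T\ge\kappa_0>0$. As $\Delta\uparrow1$, this infimum is $O(1/\log\frac1{1-\Delta})$.

*Proof:* The first two claims follow from the two theorems. For the last, apply Theorem III.1(2) with the largest $T$ satisfying $(p_1)^T\ge2(1-\Delta)$. ∎

In particular, joint receivers improve on the exponent of Box-SOAV in underdetermined systems when $\Delta$ is close enough to one.

### D. Reconstruction Below the Single-Vector Threshold

The error floor in Proposition III.2(2) does not depend on the values of the symbols. No choice of alphabet can therefore remove it when $T=1$. This changes for joint receivers.

**Theorem III.3.** Let the $L$ symbols be equiprobable, let $\varepsilon>0$, and suppose that
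$$\Delta>\Delta_L:=1-\tfrac12(1-1/L)^{L-1}.$$
There are $T$ and $\beta_0$ such that, for every integer $\beta\ge\beta_0$, the alphabet
$$\mathcal R=\{0\}\cup\{\beta^{-j}:0\le j\le L-2\}$$
satisfies $\mathrm{SER}^*_T(\sigma)\le\varepsilon$ for all sufficiently small $\sigma$.

*Proof:* See Section IV-C. ∎

We have $\Delta_L<1-1/(2e)$ for every $L$, and $\Delta_L<1-1/L$ for $L\ge5$.

### E. Examples

**Example III.1** (Binary vectors). For equiprobable binary symbols and $\Delta=9/8$, the best single-vector receiver is $2.55$ dB from the MFB. Two vectors reduce the gap to less than $1.77$ dB. At $\Delta=1$, the single-vector gap of $3.01$ dB becomes $(4.34\ldots+o(1))/T$ dB.

**Example III.2** (Larger alphabets). For four equiprobable symbols and $\Delta=5/4$, four vectors reduce the gap from $3.98$ dB to less than $0.97$ dB. For sixteen equiprobable symbols, the single-vector threshold is $0.9375$, whereas $\Delta_{16}<0.811$.

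**Remark III.1.** These results concern the limits of convex optimization, and we do not propose the constructions as practical detectors. Their regularizers can have descriptions of size exponential in $T$, and their weight matrices are ill-conditioned. The SNR required by the proofs also grows with $T$.

## IV. Proofs of Theorems III.1 and III.3

### A. Decision Feedback Within One Convex Program

A scalar proximity operator has slope at most one. In several dimensions, an anisotropic metric allows one coordinate to depend steeply on the preceding ones.

Let $G$ be an invertible $T\times T$ matrix. For each $t$, let $\chi_t:\mathbb R\to\mathbb R$ be bounded, continuous, and piecewise linear, with finitely many pieces and slopes in $[0,1]$. Let $m_t(u_1,\dots,u_{t-1})$ be smooth with bounded first and second derivatives, where $m_1$ is a constant. Define
$$\eta^0_t(u)=u_t-\chi_t\big(u_t-m_t(u_1,\dots,u_{t-1})\big).\tag{10}$$
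Put $w=Gx$ and $e^0=\eta^0(w+\xi)-w$.

**Lemma IV.1.** Suppose that
$$\mathcal K=\{\Sigma:\ \Sigma\succeq\sigma^2GG^\top/\Delta,\ \ \Sigma_{tt}\le\tau_t^2\text{ for all }t\}$$
is nonempty. Suppose also that, for all $t$ and all $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal K$,
$$\sigma^2(GG^\top)_{tt}+\mathrm E[(e_t^0)^2]<\Delta\tau_t^2,\qquad \mathrm E[\partial_t\eta_t^0(w+\xi)]<\Delta.\tag{11}$$
Then there are $W$, $f$, and a solution $(B,\Sigma)$ of (4) and (7) such that $G\Sigma G^\top\in\mathcal K$ and the map (6) is a homeomorphism of $\mathbb R^T$.

The last property lets a quantizer of $\hat s_n$ alone implement any almost everywhere continuous decision rule based on $u$ in (8).

*Proof:* We first construct the regularizer. Let $h_t'=\chi_t$ and $0<\epsilon\le a<1/2$. Set
$$\tilde B=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^T),\qquad\Omega=\sum_t\epsilon^t\Omega_t,$$
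$$\Omega_t(u)=\tfrac a2u_t^2+(1-2a)h_t(u_t-m_t).$$
The gradient of $\Omega_t$ is Lipschitz, uniformly in $a$, because $\chi_t$ is bounded. Moreover, $\Omega_t$ depends only on $u_1,\dots,u_t$, and $\partial_t^2\Omega_t\in[a,1-a]$ almost everywhere.

The contribution of $\Omega_t$ to entry $(i,j)$ of $\tilde B^{-1/2}\nabla^2\Omega\,\tilde B^{-1/2}$ is $\epsilon^{t-(i+j)/2}\partial_i\partial_j\Omega_t$. This is $O(\sqrt\epsilon)$ unless $i=j=t$. Hence, for $\epsilon$ small enough in terms of $a$, the function $\varphi(u)=\frac12u^\top\tilde Bu-\Omega(u)$ satisfies
$$\tfrac a2\tilde B\preceq\nabla^2\varphi\preceq(1-\tfrac a2)\tilde B\quad\text{almost everywhere}.$$
Let $\varphi^*$ be its convex conjugate. Then
$$\tilde f(s)=\varphi^*(\tilde Bs)-\tfrac12s^\top\tilde Bs$$
is strongly convex. The first-order condition shows that the map (6) for $(\tilde f,\tilde B)$ is $\tilde\eta=\tilde B^{-1}\nabla\varphi$, which is a homeomorphism. Direct differentiation gives
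$$|\tilde\eta(u)-\eta^0(u)|=O\big(a(1+|u|)\big).\tag{12}$$

Next we find the covariance. Write $\tilde e=\tilde\eta(w+\xi)-w$. The set $\mathcal K$ is compact and convex, and its elements are positive definite. By (11) and (12), for small $a$ the continuous map
$$\Sigma\mapsto\big(\sigma^2GG^\top+\mathrm E[\tilde e\tilde e^\top]\big)/\Delta$$
sends $\mathcal K$ into itself. Brouwer's theorem gives a fixed point $\tilde\Sigma$.

By Stein's identity and (12), $\mathrm E\nabla\tilde\eta\to\mathrm E\nabla\eta^0$ uniformly on $\mathcal K$ as $a\to0$. The limit is triangular, with diagonal entries in $[0,\Delta)$. Thus $\mathrm E\nabla\tilde\eta$ has spectral radius less than $\Delta$ for small $a$.

Finally, put
$$f(s)=\tilde f(Gs),\qquad B=G^\top\tilde BG,\qquad\Sigma=G^{-1}\tilde\Sigma G^{-\top}.$$
Then $\eta(u)=G^{-1}\tilde\eta(Gu)$, and (4) holds. The matrix $BJ$ is symmetric and all eigenvalues of $J$ are less than $\Delta$. Therefore $(\Delta I-J)B^{-1}$ is positive definite, and (7) defines $W$. ∎

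### B. Proof of Theorem III.1

We use one linear combination of the $T$ vectors to cancel the interference in all the remaining directions.

Let $v$ be a unit vector with positive entries such that $x\mapsto v^\top x$ is injective on $\mathcal R^T$. Let $G$ be orthogonal with first row $v^\top$. Denote the convex hull of the values $v^\top x$ by $\mathcal I$. Choose $\omega\in(0,1)$ smaller than one third of their minimum spacing.

In (10), take $m_1=0$ and $\chi_1(z)=\mathrm{clip}(z-\mathrm{proj}_{\mathcal I}(z),-1,1)$. For $t\ge2$, take $\chi_t(z)=\mathrm{clip}(z,-1,1)$. Let $m_t$ be a smooth, compactly supported function of $u_1$ such that
$$m_t(u_1)=(Gx)_t\quad\text{whenever }x\in\mathcal R^T\text{ and }|u_1-v^\top x|\le\omega.$$
Fix $\varepsilon>0$. Since $\Delta>c_T$ in both parts of the theorem, we may set
$$\tau_1^2=\frac{(1+\varepsilon)\sigma^2}{\Delta-c_T},\qquad\tau_t^2=\frac{(1+\varepsilon)\sigma^2}{\Delta}\quad(t\ge2).$$

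On the event $|\xi|<\omega$, we have $e_t^0=0$ and $\partial_t\eta^0_t=0$ for $t\ge2$. On the same event, $e_1^0=\xi_1$ unless $w_1$ is an endpoint of $\mathcal I$. At the left and right endpoints, $e_1^0$ equals $\max(\xi_1,0)$ and $\min(\xi_1,0)$, respectively. These endpoints have probabilities $(p_1)^T$ and $(p_L)^T$.

The complementary event has probability exponentially small in $1/\sigma^2$, and $|e_t^0|\le|\xi_t|+1$ always. Hence, uniformly on $\mathcal K$ as $\sigma\to0$,
$$\mathrm E[(e_1^0)^2]=c_T\Sigma_{11}+o(\sigma^2),\qquad\mathrm E[\partial_1\eta_1^0]=c_T+o(1),$$
$$\mathrm E[(e_t^0)^2]=o(\sigma^2),\qquad\mathrm E[\partial_t\eta_t^0]=o(1)\quad(t\ge2).$$
Thus (11) holds for small $\sigma$.

Let $\Sigma$ be the covariance supplied by Lemma IV.1. The matrix $G\Sigma G^\top-\sigma^2I/\Delta$ is positive semidefinite, and all its diagonal entries except the first are at most $\varepsilon\sigma^2/\Delta$. Its off-diagonal entries are therefore $O(\sqrt\varepsilon\,\sigma^2)$. It follows that
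$$\Sigma\preceq\sigma^2\big[(\Delta I-c_Tvv^\top)^{-1}+O(\sqrt\varepsilon)I\big].$$

We use the maximum likelihood decision on $x\in\mathcal R^T$ from $u=x+\xi$. Two points with difference $\delta$ have pairwise error probability $\bar\Phi(\frac12\sqrt{\delta^\top\Sigma^{-1}\delta})$. Applying the union bound, then letting $\sigma\to0$ and $\varepsilon\to0$, we obtain
$$\Delta-\Lambda_T\ge\frac1{d^2}\min_{\delta\in(\mathcal R-\mathcal R)^T\setminus\{0\}}\big\{\Delta|\delta|^2-c_T(v^\top\delta)^2\big\}.\tag{13}$$
By density and continuity, (13) holds for every unit vector $v$ with positive entries.

*Part 1.* Take $v=\mathbf 1/\sqrt T$. If $\delta$ has $j$ nonzero entries, the expression in braces is at least $d^2j(\Delta-c_Tj/T)$. This is concave in $j$. When $\Delta\ge(1+1/T)c_T$, its value at $j=T$ is at least its value at $j=1$. Hence $\Lambda_T\le c_T/T$.

*Part 2.* Take $v=\theta/|\theta|$. Here $\theta$ has sixteen entries equal to $2^{-j}$ for each $j=1,\dots,T_0/16$, and its other $T-T_0$ entries equal one. We claim that, for every $\delta$ in (13) and every real $\lambda$,
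$$|\delta-\lambda\theta|^2\ge d^2(1-|\theta|^{-2}).\tag{14}$$
By symmetry, assume that $\lambda\ge0$.

- If $\lambda\le d/2$, replacing a nonzero entry of $\delta$ by zero cannot increase the left side. We may thus assume that only one entry $\delta_t$ is nonzero. The squared distance to the line spanned by $\theta$ is then $\delta_t^2(1-\theta_t^2/|\theta|^2)$, which gives (14).
- If $d/2<\lambda\le2D$, sixteen entries of $\lambda\theta$ lie in $(d/4,d/2]$. Each contributes at least $d^2/16$.
- If $\lambda>2D$, an entry with $\theta_t=1$ contributes at least $D^2\ge d^2$.

Minimizing (14) over $\lambda$ gives $|\delta|^2-(v^\top\delta)^2\ge d^2(1-|\theta|^{-2})$. Consequently,
$$\Delta|\delta|^2-c_T(v^\top\delta)^2\ge(\Delta-c_T)d^2+c_Td^2(1-|\theta|^{-2}).$$
Since $|\theta|^2\ge T-T_0$, the result follows from (13). ∎

### C. Proof of Theorem III.3

Here each coordinate tests $L-1$ different symbols, each at a different scale. With $x_s=0$ for $s\le0$, define the unit lower triangular matrix $G$ by
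$$w_t=(Gx)_t=\sum_{j=0}^{L-2}(2\beta)^jx_{t-j}.$$
Split the sum according to whether $x_{t-j}$ is larger than, equal to, or smaller than $\beta^{-j}$. This gives $w_t=o_t+n_t+\omega_t$, where
$$o_t=\sum_{0\le i<j\le L-2}2^j\beta^{j-i}\,\mathbb I(x_{t-j}=\beta^{-i}),\qquad n_t=\sum_{j=0}^{L-2}2^j\,\mathbb I(x_{t-j}=\beta^{-j}),$$
and $0\le\omega_t\le\omega:=2^L/\beta$.

For $s\ge1$ and $s+i\le T$, the indicator $\mathbb I(x_s=\beta^{-i})$ is the binary digit of $n_{s+i}$ with weight $2^i$. Hence $o_t$ is a function of $n_1,\dots,n_{t-1}$. By induction, the integers $\bar w_s=o_s+n_s$ with $s<t$ determine $n_1,\dots,n_{t-1}$ and $o_t$. The whole vector $\bar w$ determines $x_t$ for every $t\le T-L+2$. Independence of the symbols also gives
$$\Pr(n_t=0)\ge(1-1/L)^{L-1}=2(1-\Delta_L).\tag{15}$$

In (10), take $\chi_t(z)=\mathrm{clip}(z,-1,0)$ and $m_1=\omega$. For $t\ge2$, choose $m_t$ smooth and compactly supported, equal to $o_t+\omega$ within sup-norm distance $1/3$ of each attainable $(\bar w_1,\dots,\bar w_{t-1})$. These finitely many closed cubes are disjoint, so such a function exists. Set every $\tau_t$ equal to $\tau$.

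Suppose that $\omega\le1/12$, and let $\mathcal E=\{\max_s|\xi_s|<1/4\}$. On $\mathcal E$, rounding $w+\xi$ to the nearest integer vector recovers $\bar w$, and $m_t=o_t+\omega$. There are two cases on this event.

- If $n_t\ge1$, then $e_t^0=\xi_t$ and $\partial_t\eta_t^0=1$.
- If $n_t=0$, then $e_t^0=\max(\xi_t,\omega-\omega_t)$. Thus $(e_t^0)^2\le\max(\xi_t,0)^2+\omega^2$ and $\partial_t\eta_t^0\le\mathbb I(\xi_t>0)$ almost surely.

Outside $\mathcal E$, we use $|e_t^0|\le|\xi_t|+1$. By (15), as $\tau\to0$,
$$\mathrm E[(e_t^0)^2]\le\Delta_L\tau^2+\omega^2+o(\tau^2),\qquad\mathrm E[\partial_t\eta_t^0]\le\Delta_L+o(1).$$
For fixed $T$, the remainders are uniform in $\beta$ and $\Sigma\in\mathcal K$.

We now choose the parameters in order. First take $T\ge2L/\varepsilon$. Next choose $\tau$ so small that $\Pr(\mathcal E^c)\le\varepsilon/2$, the second bound is below $\Delta$, and the $o(\tau^2)$ term is below $(\Delta-\Delta_L)\tau^2/3$. For all large $\beta$, the term $\omega^2$ is below the same quantity. For all sufficiently small $\sigma$, so is every $\sigma^2(GG^\top)_{tt}$.

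Now $\mathcal K$ is nonempty and (11) holds. Lemma IV.1 and the rounding decision give
$$\mathrm{SER}^*_T(\sigma)\le\Pr(\mathcal E^c)+(L-2)/T\le\varepsilon.\qquad∎$$

## V. Proof of Theorem III.2

### A. Normalized Error Covariance

Fix a receiver and a solution $(B,\Sigma)$. Put $z=\Sigma^{-1/2}\xi$, and define
$$h(x,z)=\Sigma^{-1/2}\big(\eta(x+\Sigma^{1/2}z)-x\big).$$
By (4),
$$C:=\mathrm E[hh^\top]=\Delta I-\sigma^2\Sigma^{-1},\qquad0\preceq C\preceq\Delta I.\tag{16}$$

In (8), reveal $u$ and all the symbols other than $x_t$ to the quantizer. Testing between two symbols at distance $d$ then shows that the limiting SER satisfies
$$\mathrm{SER}\ge\frac{2p_{\min}}T\sum_{t=1}^T\bar\Phi\Big(\frac{d\sqrt{\Delta-C_{tt}}}{2\sigma}\Big)\ge2p_{\min}\bar\Phi\Big(\frac{d\sqrt{\Delta-\operatorname{tr}C/T}}{2\sigma}\Big).\tag{17}$$
The second inequality uses the convexity of $y\mapsto\bar\Phi(\sqrt y)$.

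It remains to bound $\operatorname{tr}C$ from below. The bound must be uniform in $B$, since Section IV shows that very ill-conditioned metrics are useful.

### B. A Bound Uniform in the Metric

**Lemma V.1.** Let $\mathcal T=\{t:d^2(\Delta-C_{tt})>\sigma^2\}$, and suppose that $T'=|\mathcal T|\ge1$. For $0<\gamma\le1$, put
$$\alpha_0=1+\frac{\gamma^4}{90},\qquad\alpha_1=\frac8{3p_{\min}\gamma^2T'}.$$
Then
$$1\le(\alpha_0+\alpha_1)\operatorname{tr}C,\tag{18}$$
$$1\le\sqrt{\Delta\alpha_0}+\sqrt{\alpha_1\operatorname{tr}C}.\tag{19}$$

*Proof:* Define $H=\Sigma^{1/2}B\Sigma^{1/2}$ and $\psi(y)=y-\Sigma^{-1/2}\eta(\Sigma^{1/2}y)$. Then $h(x,z)=z-\psi(\Sigma^{-1/2}x+z)$. The map $u\mapsto B(u-\eta(u))$ is the gradient of the minimum value in (6), which is convex in $u$. Therefore
$$(y'-y)^\top H\big(\psi(y')-\psi(y)\big)\ge0\quad\text{for all }y,y'.\tag{20}$$

*Step 1: Removing the metric.* Fix $t\in\mathcal T$. Let $b$ be $r_2-r_1$ times the $t$th column of $\Sigma^{-1/2}$. By (16), $|b|>1$.

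The norm of $(H+\lambda I)^{-1}Hb$ is continuous in $\lambda>0$, with limits $|b|$ and $0$. Hence there are $\lambda>0$ and a unit vector $\nu_t$ such that $(H+\lambda I)^{-1}Hb=\gamma\nu_t$. Equivalently,
$$H(b-\gamma\nu_t)=\lambda\gamma\nu_t.\tag{21}$$

Let $x^{(1)}$ and $x^{(2)}$ be $x$ with its $t$th entry replaced by $r_1$ and $r_2$, respectively. Apply (20) to
$$y=\Sigma^{-1/2}x^{(1)}+z+\tfrac\gamma2\nu_t,\qquad y'=\Sigma^{-1/2}x^{(2)}+z-\tfrac\gamma2\nu_t .$$
Their difference is $b-\gamma\nu_t$, so (21) gives $\nu_t^\top(\psi(y')-\psi(y))\ge0$. In terms of $h$, this reads
$$\gamma\le\nu_t^\top\big[h(x^{(1)},z+\tfrac\gamma2\nu_t)-h(x^{(2)},z-\tfrac\gamma2\nu_t)\big].\tag{22}$$

*Step 2: Change of measure.* Define
$$\rho_t^\pm=\exp\big(\pm\tfrac\gamma2\nu_t^\top z-\tfrac{\gamma^2}8\big),\qquad\phi_t=\frac{\mathbb I(x_t=r_1)}{p_1}\rho_t^+-\frac{\mathbb I(x_t=r_2)}{p_2}\rho_t^- .$$
The functions $\rho_t^\pm$ are the likelihood ratios of the two Gaussian shifts in (22). Taking expectations there gives $\gamma\le\mathrm E[h^\top\nu_t\phi_t]$. Since $\gamma\le1$,
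$$\mathrm E\big[\mathrm E[\phi_t\mid z]^2\big]=\mathrm E[(\rho_t^+-\rho_t^-)^2]=4\sinh(\gamma^2/4)\le\gamma^2\alpha_0,\tag{23}$$
$$\mathrm E[\phi_t^2]=\Big(\frac1{p_1}+\frac1{p_2}\Big)\exp(\gamma^2/4)\le\frac8{3p_{\min}}.\tag{24}$$

*Step 3: Averaging over the vectors.* Put
$$\Psi=\frac1{T'}\sum_{t\in\mathcal T}\nu_t\phi_t,\qquad\Psi_0=\mathrm E[\Psi\mid z],\qquad\Psi_1=\Psi-\Psi_0.$$
Then $\gamma\le\mathrm E[h^\top\Psi]$. By (23) and the triangle inequality, $\mathrm E|\Psi_0|^2\le\gamma^2\alpha_0$. The variables $\phi_t$ are independent conditionally on $z$, so (24) gives $\mathrm E|\Psi_1|^2\le\gamma^2\alpha_1$.

Since $\Psi_0$ and $\Psi_1$ are orthogonal, the Cauchy–Schwarz inequality proves (18). For (19), note that $\mathrm E[(\nu_t^\top h)^2]\le\Delta$ by (16). Applying Cauchy–Schwarz to each term of $\Psi_0$ gives $\mathrm E[h^\top\Psi_0]\le\gamma\sqrt{\Delta\alpha_0}$. We also have $\mathrm E[h^\top\Psi_1]\le\gamma\sqrt{\alpha_1\operatorname{tr}C}$. Adding these bounds proves (19). ∎

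### C. Applying the Lemma

*Part 1.* If $T'<T$, the first inequality in (17) gives $\mathrm{SER}\ge2p_{\min}\bar\Phi(1/2)/T$. If $T'=T$, then (18) with $\gamma^2=T^{-1/3}$ gives
$$\frac{\operatorname{tr}C}T\ge\frac1{T+3T^{1/3}/p_{\min}}.$$
Every receiver at every $\sigma$ satisfies one of these alternatives. Part 1 now follows from (3) and (17).

*Part 2.* For $t\notin\mathcal T$, we have $C_{tt}\ge\Delta-\sigma^2/d^2\ge\Delta/2$. Thus $T'\le T/2$ implies $\operatorname{tr}C/T\ge\Delta/4$.

If $T'>T/2$, take $\gamma^4=1-\Delta$. Then $\sqrt{\Delta\alpha_0}\le1-\frac{89}{180}(1-\Delta)$, and (19) yields
$$\frac{\operatorname{tr}C}{T'}\ge\frac38\Big(\frac{89}{180}\Big)^2p_{\min}(1-\Delta)^{5/2}\ge\frac{p_{\min}(1-\Delta)^{5/2}}{12}.$$
In both cases $\operatorname{tr}C/T\ge\kappa_0$, and (17) completes the proof. ∎

## VI. Conclusion

Among the convex receivers considered here, Box-SOAV has the best high-SNR exponent for a single vector. It loses this optimality when independent vectors share the measurement matrix. The optimal loss is asymptotic to $1/T$ for $\Delta\ge1$, and it stays bounded away from zero for $\Delta<1$. For suitable geometric alphabets, joint optimization also attains a small SER below the single-vector threshold.

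We have not determined $\Lambda_T$ exactly for fixed $T\ge2$. Our bounds on $\inf_T\Lambda_T$ as $\Delta\uparrow1$ do not match. It also remains open whether joint optimization can pass the single-vector threshold for equally spaced alphabets.

## Appendix A: Proof of Proposition III.1

Let $\mu>0$ be the strong convexity modulus of $f$. The map $\eta(u)$ is the gradient of the conjugate of $f(s)+\frac12s^\top Bs$, evaluated at $Bu$. Hence $\nabla\eta=KB$ almost everywhere, where $K$ is symmetric and $0\preceq K\preceq(B+\mu I)^{-1}$. With $\bar K=\mathrm EK=JB^{-1}$, equation (7) becomes
$$\Delta B^{-1}=W^{-1}+\bar K.\tag{25}$$

*Existence.* For $R>0$, consider the compact convex set of pairs $(B^{-1},\Sigma)$ satisfying
$$W^{-1}\preceq\Delta B^{-1}\preceq W^{-1}+I/\mu,\qquad\Delta\Sigma\succeq\sigma^2I,\qquad\operatorname{tr}(\Delta\Sigma-\sigma^2I)\le R.$$
The map
$$(B^{-1},\Sigma)\mapsto\frac1\Delta\Big(W^{-1}+\bar K,\ \sigma^2I+\frac{R\,\mathrm E[ee^\top]}{\max(R,\mathrm E|e|^2)}\Big)$$
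sends this set into itself. It is continuous, by Stein's formula for $J$, and therefore has a fixed point.

At the fixed point, (25) holds and $\Delta\Sigma\preceq\sigma^2I+\mathrm E[ee^\top]$. For $g=B(\xi-e)\in\partial f(x+e)$, these relations give
$$\mathrm E[e^\top g]=\operatorname{tr}(BJ\Sigma)-\operatorname{tr}(B\,\mathrm E[ee^\top])\le\sigma^2\operatorname{tr}B-\operatorname{tr}(BW^{-1}B\Sigma).$$
Fix $s_0$ and $g_0\in\partial f(s_0)$. Monotonicity of $\partial f$ gives
$$e^\top g\ge(x+e-s_0)^\top g_0+(s_0-x)^\top g\ge-O(1+|\xi|).$$
The constant is independent of $R$, because $|e|+|g|=O(1+|\xi|)$ uniformly over the allowed $B$.

It follows that $\operatorname{tr}\Sigma=O(1+\sqrt{\operatorname{tr}\Sigma})$. Thus $\Sigma$ and $\mathrm E|e|^2$ are bounded independently of $R$. For large $R$ the truncation is inactive, and (4) holds.

*Convergence of the iterates.* Take any solution and run (5). Put $P_k=\mathrm E[\xi^k(\xi^{k+1})^\top]$, so that $P_0=0$. Suppose inductively that $P_k$ is symmetric with $0\preceq P_k\preceq\Sigma$. We can then represent $\xi^k$ and $\xi^{k+1}$ as a common Gaussian vector $\zeta$ plus independent Gaussian vectors of covariance $\Sigma-P_k$. Theorem II.1 gives
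$$\Delta(\Sigma-P_{k+1})=\mathrm E\big[\operatorname{Cov}(e^k\mid x,\zeta)\big].$$
Together with (4), this continues the induction.

The Gaussian Poincaré inequality and $KBK\preceq K$ now imply
$$\Delta\operatorname{tr}[B(\Sigma-P_{k+1})]\le\operatorname{tr}[B\bar KB(\Sigma-P_k)].$$
By (25), $B\bar KB\preceq\vartheta\Delta B$ for some $\vartheta<1$. Hence $P_k\to\Sigma$. Consequently, $N^{-1}\|U^{k+1}-U^k\|_F^2$ and $N^{-1}\|S^k-S^{k-1}\|_F^2$ vanish in probability when first $N\to\infty$ and then $k\to\infty$.

*Identification of the minimizer.* The rows of $(U^k-S^k)B$ are subgradients of $f$ at the rows of $S^k$. Equation (25) gives $(\Delta I-J^\top)W=B$, so (5) yields
$$A^\top(Y-AS^k)W-(U^k-S^k)B=\big[\Delta(U^{k+1}-U^k)-(S^k-S^{k-1})J^\top\big]W.$$
The negative of this matrix is a subgradient of the objective in (2). By strong convexity, $N^{-1}\|\hat S-S^k\|_F^2$ vanishes in the same iterated limit.

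Put $\hat U=\hat S+A^\top(Y-A\hat S)WB^{-1}$. Since $\|A\|$ is bounded in probability, $N^{-1}\|\hat U-U^k\|_F^2$ also vanishes. The empirical distribution of the rows of $(X,\hat U)$ therefore converges in probability to the law of $(x,x+\xi)$.

The optimality condition for (2) gives $\hat s_n=\eta(\hat u_n)$ and $g_n=B(\hat u_n-\eta(\hat u_n))$. The parametrizations $s+g$ and $s+B^{-1}g$ of the graph of $\partial f$ differ by a bi-Lipschitz bijection. Thus the decision is an almost everywhere continuous function of $\hat u_n$. As $\Sigma\succ0$, weak convergence proves (8). ∎

## Appendix B: Proof of Proposition III.2

*Lower bounds.* Write $\Sigma=\tau^2$. By (20), the scalar function $\psi$ is nondecreasing. Put $Q_\ell=\psi((r_{\ell-1}+r_\ell)/(2\tau))$ for $2\le\ell\le L$. If $x=r_\ell$ and $|z|\le d/(2\tau)$, then $\psi(x/\tau+z)\in[Q_\ell,Q_{\ell+1}]$.

Let $\Delta^*(a)$ be the infimum in (9) with the expectation restricted to $|z|\le a$. By (16),
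$$\Delta-\sigma^2/\tau^2=C\ge\Delta^*(d/(2\tau)).\tag{26}$$
For $a\ge1$, the terms $\ell=1$ and $\ell=L$ confine all $(Q_2,\dots,Q_L)$ with objective at most one to a fixed compact set. The truncated objective converges uniformly on this set, so $\Delta^*(a)\uparrow\Delta^*$.

For each $a$, (17) and (26) imply that either $\mathrm{SER}\ge2p_{\min}\bar\Phi(a)$ or $C\ge\Delta^*(a)$. If $\Delta<\Delta^*$, choose $a$ with $\Delta^*(a)>\Delta$. The second alternative is then impossible, which proves Part 2. If $\Delta>\Delta^*$, letting $\sigma\to0$ and then $a\to\infty$ proves $\Lambda_1\ge\Delta^*$.

*Achievability.* Let $Q_2,\dots,Q_L$ minimize (9). Let $F$ be continuous on $[r_1,r_L]$ with slope $Q_\ell$ on $(r_{\ell-1},r_\ell)$, and infinite elsewhere. Up to an additive constant, $F$ is a Box-SOAV regularizer. Indeed, take $q_\ell=(Q_{\ell+1}-Q_\ell)/2$ for $1<\ell<L$, and choose $q_1-q_L$ to match $Q_2$.

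Set $B=1$ and $f(s)=\tau F(s)+\tau^2s^2/2$. Let $\Pi$ be the projection of $z$ onto $\partial F(x)$. The ridge term changes the proximity operator by $O(\tau^2)$ uniformly. Hence
$$|e|\le\tau|z-\Pi|+O(\tau^2),\qquad e/\tau\to z-\Pi\quad(\tau\to0).$$
Stationarity of (9) under a common rescaling of the $Q_\ell$ gives $\mathrm E[(z-\Pi)\Pi]=0$. By dominated convergence, both $\mathrm E[e^2]/\tau^2$ and $J=\mathrm E[ez]/\tau$ tend to $\Delta^*$.

For $\Delta>\Delta^*$ and small $\sigma$, continuity therefore gives a solution of (4) with $\sigma^2/\tau^2=\Delta-\Delta^*+o(1)$. Equation (7) holds with $W=1/(\Delta-J)>0$. Nearest-value quantization errs only if $|z|\ge d/(2\tau)-O(1)$, so this receiver has loss at most $\Delta^*$. ∎
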